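# The Price of the Degree Matrix in Quantum Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum spectral clustering algorithm of Kerenidis and Landman avoids the degree matrix of the similarity graph, which is not available from the data points. We ask what that matrix is worth. The task is to decide whether two of $n$ points have nearly parallel or nearly orthogonal spectral embeddings. The normalized Laplacian is promised to have $k$ eigenvalues below $c/\log n$ and all others above a constant, and the cost is the number of quantum queries to the points. For a bounded ratio between degrees, the worst-case cost is $\widetilde\Theta(n^{3/4})$. It drops to $\widetilde\Theta(n^{2/3})$ given a table of the degrees with a small inverse-polylogarithmic relative error. For unrestricted degrees the cost is $\widetilde\Theta(n)$ without the table and $\widetilde O(n^{5/6})$ with it. The algorithms work for every $k$. The lower bounds use three clusters, one of logarithmic size, without the table, and two balanced clusters with it. The faster algorithm reflects about the joint state of up to $n$ random walks with about as many queries as one Grover search. We make no claim about gate complexity.

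## 1 Introduction

Spectral clustering joins nearby data points by edges, embeds the resulting graph with the lowest eigenvectors of its normalized Laplacian, and groups the points by the directions of their embeddings [2]. A quantum version that starts from the points was proposed by Kerenidis and Landman [1]. They note that the degrees are not efficiently accessible, and for this reason they build their algorithm on the incidence matrix.

With adjacency lists of bounded length, degrees cost nothing. With a list of points, even one degree requires a search through the data. We show that no choice of matrix removes this difficulty in the worst case: knowing the degrees changes the exponent of the query complexity.

**Result.** We estimate the inner product of two rows of the spectral embedding, and use it to decide whether two points belong to the same cluster. Assume the spectral gap of Definition 1, with constant parameters, and let $\eta$ bound the ratio between the largest and smallest degree. Up to logarithmic factors, the numbers of quantum queries are as follows.

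| | Upper bound | Lower bound |
|---|---|---|
| Points only | $n^{3/4}\eta^{1/4}$ | $n^{3/4}\eta^{1/4}$ |
| Points and degree table | $n^{2/3}\eta^{1/6}$ | $n^{2/3}$ |

The table has a sufficiently small inverse-polylogarithmic relative error. Our lower bound does not cover exact tables. Classical algorithms need $\widetilde\Omega(n)$ queries even with the table.

The upper bounds do not depend on the number or the sizes of the clusters. The lower bounds hold in dimension $O(\log n)$, with all distances a constant away from the threshold. The first one uses $k=3$ and a cluster of logarithmic size. The second uses two balanced clusters.

The main algorithmic tool is Theorem 4.2. Preparing the state of $m$ independent short random walks takes about $\sqrt{nm}$ queries. Given the degree table, each later reflection about that state takes about $\sqrt n$ queries, whatever $m\le n$ is.

**Related Work.** The running time in [1] is expressed through data-dependent parameters and is observed to grow linearly in $n$. It is not directly comparable with a query bound. Given adjacency lists, Apers and de Wolf [3] cluster a whole graph using quantum sparsification. Classical oracles for inner products of spectral embeddings [5, 6] count collisions of random walks, following [4], and we use the same statistic.

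For bounded-degree adjacency lists, quantum expansion testing takes about $n^{1/3}$ queries [7], and Kayal, Sen and Szabó recently proved this optimal [9]. See also the seed sets of [8]. Answering each neighbor query of such an algorithm by a Grover search over the points costs about $n^{5/6}$. We do better because one queried point can be compared with all stored points.

The closest input model is the edge list of Gilani, Wang, Wu and Zhou [10], who study cycles of constant length. Sharing one search among many tasks appears in [11, 12]. Our reflection follows the separation of setup and update costs in [13], and is inspired by Belovs's walk on sets of partial solutions [14]. It also uses a walk on a tree of paths, as in [25], and a weak Poincaré inequality [15].

The first lower bound adapts the missing-element argument of Beame and Machmouchi [17]. The second uses Zhandry's compressed oracle [18] on balanced versus random edge signs, the pair of distributions also compared in [9]. Lemma 5.4 is a database version of the multi-output bounds in [19, 20].

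Section 2 reduces the problem to counting collisions, and Section 3 collects the quantum tools. Section 4 gives the algorithms and Section 5 the lower bounds.

## 2 Classical Spectral Clustering

### 2.1 Notation and Definitions

The input consists of points $s_1,\dots,s_n\in\mathbb R^d$ and a known threshold $r$. Set $a_{ij}=1$ if $i\ne j$ and $\|s_i-s_j\|\le r$, and $a_{ij}=0$ otherwise. We assume that all degrees $D_i$ are positive, and write $\mathrm{vol}=\sum_iD_i$. A bound $\eta\le n$ on $\max D_i/\min D_i$ is given, and $N=n\eta$. In the notation of [1], this ratio is $\eta(B)$ for the incidence matrix $B$.

The normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $D^{1/2}f_j$. Put
$$F_i=(f_1(i),\dots,f_k(i)),\qquad U_i=\sqrt{D_i}\,F_i .$$
Thus $U_i$ is the $i$th row of the matrix of the $k$ lowest eigenvectors. The algorithm of [2] clusters the unit vectors $U_i/\|U_i\|$.

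**Definition 1.** Let $0<\gamma,\epsilon\le1$. The data are *$(k,\gamma,\epsilon)$-gapped* if $\lambda_{k+1}\ge\gamma$ and $\lambda_k\le\epsilon\gamma/(20\ln n)$.

**Definition 2.** Given gapped data and indices $u,v$, *Row Product* asks for $\langle U_u,U_v\rangle$ to within $\epsilon\|U_u\|\|U_v\|$. In *Same Cluster*, $\epsilon=1/10$, and we must decide whether the cosine between $U_u$ and $U_v$ is at least $0.9$ or at most $0.1$, one of the two being promised.

Three calls to Row Product solve Same Cluster. If $1/\epsilon$ or $1/\gamma$ exceeds $n$, our bounds allow reading all the data, so we exclude these cases. We take $n$ large and set $\Lambda=\lceil\log^2n\rceil$. *Negligible* means $n^{-\omega(1)}$.

### 2.2 From the Spectral Space to Collisions

Let $P=(I+D^{-1}A)/2$, $t=\lceil4\ln n/\gamma\rceil$ and $p_u=P^t(u,\cdot)$. Define
$$K_{uv}=\sum_w\frac{p_u(w)p_v(w)}{D_w}=\sum_j(1-\lambda_j/2)^{2t}f_j(u)f_j(v).$$

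**Lemma 2.1.** For gapped data, $|K_{uv}-\langle F_u,F_v\rangle|\le\frac\epsilon2\|F_u\|\|F_v\|$.

*Proof.* For $j\le k$ the coefficient is within $t\lambda_k\le\epsilon/4$ of $1$. For $j>k$ it is at most $n^{-4}$. We have $\sum_jf_j(u)^2=1/D_u\le1$. Also $\|F_u\|^2\ge1/\mathrm{vol}\ge n^{-2}$, because the constant function lies in the span of $f_1,\dots,f_k$. Apply Cauchy–Schwarz to both ranges of $j$. ∎

For a small constant $c$, it therefore suffices to estimate $K_{uv}$ to within $c\epsilon\sqrt{K_{uu}K_{vv}}$, and $D_u,D_v$ to relative error $c\epsilon$.

**Lemma 2.2.** Take independent samples $w_1,\dots,w_m\sim p_u$ and $w'_1,\dots,w'_m\sim p_v$, and let
$$Y=\frac1{m^2}\sum_{j,j'}\frac{[w_j=w'_{j'}]}{D_{w_j}}.$$
Then $\mathbb EY=K_{uv}$ and
$$\mathbb EY^2\le K_{uv}^2+\Big(\frac{2\sqrt N}{m}+\frac N{m^2}\Big)K_{uu}K_{vv}.\tag{1}$$
Inequality (1) remains true if $p_u$, $p_v$ and $1/D$ are decreased entrywise in the definition of $Y$, a sample being discarded with the missing probability.

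*Proof.* Expanding the square gives
$$\mathbb EY^2\le K_{uv}^2+\frac1m\sum_w\frac{p_up_v^2+p_u^2p_v}{D_w^2}+\frac1{m^2}\sum_w\frac{p_up_v}{D_w^2},$$
and each term is monotone. Put $x=p_u/\sqrt D$ and $y=p_v/\sqrt D$. By Cauchy–Schwarz, $\|x\|^2\ge1/\mathrm{vol}$, so $D_w^{-1/2}\le\sqrt N\|x\|$ for all $w$. The same holds for $y$. Hence
$$\sum_w \frac{x_wy_w^2}{\sqrt{D_w}}\le\sqrt N\|x\|^2\|y\|^2,\qquad\sum_w\frac{x_wy_w}{D_w}\le N\|x\|^2\|y\|^2 .$$
The remaining sum is symmetric to the first. ∎

## 3 Preliminaries in Quantum Information

### 3.1 Access to the Data

A *query* is the map $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus s_i\rangle$, which returns the coordinates of one point. All other operations are free, and the required success probability is $2/3$.

Two queries prepare the amplitude encoding of $s_i$, and the points in our hard instances have equal norms. So our lower bounds also hold for the quantum access of [1, Definition 1].

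**Definition 3.** A *$\delta$-accurate degree table* is a list with $D_i\le\hat D_i\le(1+\delta)D_i$. The *record* of point $i$ is $(i,s_i,\hat D_i)$.

Our algorithm reads one record per query. In the lower bound, the whole table is known in advance.

### 3.2 Quantum Subroutines

A *block encoding* of $A$ with normalization $\alpha$ is a unitary whose top-left block is $A/\alpha$.

**Theorem 3.1 [Search and Amplitude Estimation [21]].**

(a) If at most $m\ge1$ of $n$ positions are marked, all can be found with $\sqrt{nm}\,\mathrm{polylog}\,n$ queries and negligible error.

(b) Suppose that an event has probability $p$ in a state $|\Psi\rangle$. One copy of the state and $T$ controlled Grover iterations give $p$ to within $O(\sqrt p/T)$, with probability at least $8/\pi^2$.

The usual bound in (b) has an extra term $O(T^{-2})$. It can be dropped, since for $p\le c/T^2$ the procedure outputs $0$ with the stated probability.

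**Theorem 3.2 [Singular Value Transformation [22]].** Let $A$ be block encoded with normalization $\alpha$, and let $0<\sigma\le\alpha$.

(a) With $O(\alpha\Lambda/\sigma)$ uses, one can block encode a function of $A^\dagger A$ of norm at most $1$. It is negligibly close to $+1$ on $\ker A$, and to $-1$ on singular values at least $\sigma$.

(b) Suppose that all nonzero singular values are at least $\sigma$, and that a known state has a component of norm at least $\rho$ in $\ker A$. The normalized component can be prepared, with negligible error, in $\alpha(\sigma\rho)^{-1}\mathrm{polylog}\,n$ uses.

**Theorem 3.3 [Adversary Bound [23]].** Consider a relation between yes-inputs and no-inputs in which every input has at least $g$ partners. Let $\ell_{x,i}$ count the partners of $x$ that differ from it at position $i$. If $\ell_{x,i}\ell_{y,i}\le\ell$ whenever $x,y$ are related and $x_i\ne y_i$, then $\Omega(g/\sqrt\ell)$ quantum queries are necessary.

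## 4 Quantum Algorithms for the Spectral Embedding

In this section $\widetilde O$ hides factors polynomial in $\log n$, $t$ and $1/\epsilon$. We state the results first and prove them in the following subsections.

**Theorem 4.1 [Sampling Many Walks].** Without a table, $\widetilde O(\sqrt{nm})$ queries suffice to sample $m$ independent $t$-step walks of $P$ from given roots. They also suffice to estimate $m$ given degrees to relative error $\epsilon$. The failure probability is negligible.

Given a table, put $\hat P(i,w)=\frac12[i=w]+a_{iw}/(2\hat D_i)$. Then $P/(1+\delta)\le\hat P\le P$ entrywise. A *path* $\omega$ from a root has between $0$ and $t$ steps and positive weight $\hat P(\omega)$, the product of $\hat P$ along its steps. A *walker* is a random path from its root, chosen with probability proportional to its weight.

**Theorem 4.2 [Amplitude Estimation on Many Walkers].** Suppose that a degree table is available. Take $m\le2n$ independent walkers with given roots, and an event of probability $p$ determined by their paths and the records on them. For $T\le n^{O(1)}$, we can estimate $p$ to within $O(\sqrt p/T)$, with negligible failure probability, using
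$$\widetilde O(\sqrt{nm}+T\sqrt n)$$
queries.

**Theorem 4.3 [Quantum Row Product].** On $(k,\gamma,\epsilon)$-gapped data, Row Product can be solved with $\widetilde O(n^{3/4}\eta^{1/4})$ queries. Given a $\delta$-accurate table with $\delta\le c\epsilon\gamma/\ln n$, for a small absolute constant $c$, it can be solved with $\widetilde O(n^{2/3}\eta^{1/6})$ queries.

### 4.1 Sharing One Search Among Many Walks

**Lemma 4.4.** Given points $i_1,\dots,i_m$ and sets $J_1,\dots,J_m\subseteq[n]$ such that $i_j$ has at most $\Lambda$ neighbors in $J_j$, all these neighbors can be listed with $\widetilde O(\sqrt{nm})$ queries. This can be done in superposition over the inputs, without garbage and with negligible error.

*Proof.* If $m>n$, read everything. Otherwise load the $m$ points. Mark $w$ if, for some $j$, it lies in $J_j$ and is adjacent to $i_j$. One query decides this, and at most $m\Lambda$ points are marked. Apply Theorem 3.1(a), copy the sorted lists and uncompute. ∎

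*Proof of Theorem 4.1.* Give each $i_j$ an independent random ordering of $[n]$. In round $\ell$, for each $j$ with no neighbor found so far, let $J_j$ consist of the first $2^\ell$ positions. If that prefix contains more than $\Lambda$ neighbors, the probability that the previous prefix contained none is at most $2^{-\Lambda}$. So $O(\log n)$ uses of Lemma 4.4 find the first neighbor in every ordering.

That neighbor is uniform, which lets all walks take one step. Its position has mean $(n+1)/(D_{i_j}+1)$ and standard deviation at most its mean. A median of means over $O(\Lambda/\epsilon^2)$ orderings estimates the degree. ∎

### 4.2 The Incidence Matrix of the Tree of Paths

Fix a root $v$. On the span of its paths, define
$$\Gamma|\omega\rangle=\sum_w\sqrt{\hat P(\mathrm{end}\,\omega,w)}\;|\omega w\rangle$$
for paths shorter than $t$, and $\Gamma|\omega\rangle=0$ otherwise. The columns are orthogonal and $\hat P$ is substochastic, so $\|\Gamma\|\le1$. Also $\Gamma^{t+1}=0$. The matrix
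$$M=I-|v\rangle\langle v|-\Gamma$$
is a weighted incidence matrix of the tree of paths. It annihilates
$$(I-\Gamma)^{-1}|v\rangle=\sum_\omega\sqrt{\hat P(\omega)}\,|\omega\rangle .$$
Let $|\psi_v\rangle$ be this vector divided by its norm $\sqrt{Z_v}$, where $1\le Z_v\le t+1$.

Every vector $f$ satisfies $f=f(v)(I-\Gamma)^{-1}|v\rangle+(I-\Gamma)^{-1}Mf$, and $\|(I-\Gamma)^{-1}\|\le t+1$. Therefore
$$M^\dagger M\succeq(t+1)^{-2}\big(I-|\psi_v\rangle\langle\psi_v|\big).\tag{2}$$

For roots $v_1,\dots,v_m$, let $|\Psi\rangle=\bigotimes_j|\psi_{v_j}\rangle$, with the record stored beside every path vertex.

**Lemma 4.5.** The state $|\Psi\rangle$ can be prepared with $\widetilde O(\sqrt{nm})$ queries and negligible error.

*Proof.* Fix one random ordering of $[n]$. For each $i$, cut it into $c_i=\min(n,\lceil\hat D_i\rceil)$ nearly equal intervals. Except with negligible probability, each of these contains at most $\Lambda$ neighbors of $i$, for all $i$.

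To extend a path ending at $i$, prepare a uniform superposition of an interval and a rank in $[\Lambda]$. List the neighbors in that interval and append the one of that rank, flagging failure if there is none. Erase the rank using the list, uncompute the list, and erase the interval using the appended vertex.

Each neighbor now has amplitude $(c_i\Lambda)^{-1/2}$, which a known rotation reduces to $(2\hat D_i\Lambda)^{-1/2}$. Adding the lazy step and the diagonal part gives a block encoding of $M$ with normalization $O(\sqrt\Lambda)$.

By (2) and $\langle v|\psi_v\rangle\ge(t+1)^{-1/2}$, Theorem 3.2(b) prepares $|\psi_v\rangle$ with $\widetilde O(1)$ uses of this encoding. Run the $m$ preparations in lockstep, serving their listing requests together by Lemma 4.4. Loading the records takes $O(mt)$ further queries. ∎

### 4.3 Reflecting About All Walkers

A *configuration* $X=(\omega_1,\dots,\omega_m)$ has probability $\pi(X)=\langle X|\Psi\rangle^2$. For a real function $g$, write $|g\Psi\rangle=\sum_Xg(X)\sqrt{\pi(X)}|X\rangle$.

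**Lemma 4.6.** After $\widetilde O(\sqrt{nm})$ queries of preprocessing, which fails with negligible probability, there is a circuit with $\widetilde O(\sqrt n)$ queries that applies $2|\Psi\rangle\langle\Psi|-I$ to every vector $|g\Psi\rangle$ with $\|g\|_\infty\le1$, up to negligible error.

*Proof. Storing the popular points.* Run $t\Lambda$ walks from each root by Theorem 4.1, and store the records of the set $W$ of visited points. A walk from $v_j$ visits $w$ with probability at least $t^{-1}\sum_{\ell=1}^tP^\ell(v_j,w)$. So, except with negligible probability,
$$\sum_j\sum_{\ell=1}^tP^\ell(v_j,w)<1\qquad\text{for all }w\notin W.$$

Define the *load* $L_X(w)=\sum_j\hat P(\mathrm{end}\,\omega_j,w)$, summing over paths shorter than $t$. Under $\pi$ it is a sum of independent variables in $[0,1]$. For $w\notin W$ its mean is below $1$, so the Chernoff bound gives
$$\Pr_\pi[L_X(w)>\Lambda]\le2^{-\Lambda}.\tag{3}$$

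*A damped incidence matrix.* Let $\mathbf M=\sum_j|j\rangle\otimes M_j$, where $M_j$ acts on walker $j$. Its nonzero rows are indexed by pairs $(j,X')$, where $X'$ arises from a unique $X$ by appending a vertex $w$ to walker $j$. We have
$$\|\mathbf M|g\Psi\rangle\|^2=\sum_{(j,X')}\pi(X')\,(g(X')-g(X))^2 .\tag{4}$$
By (2), this is at least $\mathrm{Var}_\pi(g)/(t+1)^2$.

Set $\theta(X,w)=\Lambda/L_X(w)$ if $w\notin W$ and $L_X(w)>\Lambda$, and $\theta(X,w)=1$ otherwise. Multiply row $(j,X')$ by $\sqrt{\theta(X,w)}$ to obtain $\widetilde{\mathbf M}$. This matrix still annihilates $|\Psi\rangle$.

*The block encoding.* Split $\widetilde{\mathbf M}$ into three parts: the entries that leave the configuration unchanged, the extensions by $w\in W$, and the extensions by $w\notin W$. Within each part the columns are orthogonal, since a row determines its column.

The first two parts can be computed from the records in the configuration and in $W$, and have norm at most $\sqrt m$. They need no queries.

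For the third part, prepare $n^{-1/2}\sum_w|w\rangle$ and query the record of $w$. If $w\notin W$, prepare
$$\sum_j\sqrt{\theta(X,w)\hat P(\mathrm{end}\,\omega_j,w)/\Lambda}\;|j\rangle$$
together with a failure component. This is possible because $\theta L_X\le\Lambda$. Then move the record of $w$ to the end of walker $j$. This encodes the third part with one query and normalization $\sqrt{n\Lambda}$.

A linear combination encodes $\widetilde{\mathbf M}$ with $O(1)$ queries and normalization $O(\sqrt{n\Lambda})$. On register contents with false records we use the same rules, rescaling columns if necessary. The encoded matrix and its adjoint preserve configurations with correct records, so the other contents play no role.

*The effective gap.* Let $\mathcal E(g)=\|\widetilde{\mathbf M}|g\Psi\rangle\|^2$. By (3), the damped rows have total weight
$$\sum_X\pi(X)\sum_{w\notin W:\,L_X(w)>\Lambda}L_X(w)\le nm2^{-\Lambda}.$$
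So (4) gives, for $\|g\|_\infty\le1$,
$$\mathrm{Var}_\pi(g)\le(t+1)^2\big(\mathcal E(g)+4nm2^{-\Lambda}\big).$$

The form $\mathcal E$ is the Dirichlet form of a reversible continuous-time Markov chain. Hence $e^{-\tau\widetilde{\mathbf M}^\dagger\widetilde{\mathbf M}}|g\Psi\rangle=|g_\tau\Psi\rangle$ with $\|g_\tau\|_\infty\le1$. Since $\frac d{d\tau}\mathrm{Var}(g_\tau)=-2\mathcal E(g_\tau)$, we obtain
$$\mathrm{Var}(g_\tau)\le e^{-2\tau/(t+1)^2}+4nm(t+1)^22^{-\Lambda}.$$
This is negligible at $\tau=\Lambda(t+1)^2$.

The component of $|(g-\mathbb Eg)\Psi\rangle$ on singular values below $\tau^{-1/2}$ has squared norm at most $e^2\,\mathrm{Var}(g_\tau)$. Theorem 3.2(a) with $\sigma=\tau^{-1/2}$ therefore gives the reflection, with $\widetilde O(\sqrt n)$ queries. ∎

*Proof of Theorem 4.2.* Marking the event needs no queries. Write $p=\sin^2\vartheta$. After $\ell$ ideal Grover iterations the state is $|g\Psi\rangle$, where $g$ takes the values $\sin((2\ell+1)\vartheta)/\sin\vartheta$ and $\cos((2\ell+1)\vartheta)/\cos\vartheta$. Both have absolute value at most $2\ell+1$. Thus Lemma 4.6 implements every reflection with negligible error. Apply Lemma 4.5 and Theorem 3.1(b), and take a median of $\Lambda$ runs. ∎

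### 4.4 Number of Queries

*Proof of Theorem 4.3.* Without a table, take $m=O(\sqrt N/\epsilon^2)$. Theorem 4.1 supplies the walks and the degree estimates needed for $Y$, with $\widetilde O(\sqrt n\,N^{1/4})$ queries. Lemma 2.2 and Chebyshev's inequality give the required accuracy.

With a table, take $m=\lceil N^{1/3}\rceil$ walkers from each of $u$ and $v$. Form $Y$ with $\hat D$ in place of $D$, discarding paths shorter than $t$. A walker from $u$ has length $t$ and ends at $w$ with probability $\hat P^t(u,w)/Z_u$. This is at most $p_u(w)$, and equals $(1\pm O(t\delta))p_u(w)/(t+1)$. Hence
$$(t+1)^2\,\mathbb EY=(1\pm O(t\delta))K_{uv},\qquad\sqrt{\mathbb EY^2}\le(1+\sqrt N/m)\sqrt{K_{uu}K_{vv}}.$$

We estimate the mean through level sets, as in [16]. The nonzero values of $Y$ lie in $[n^{-O(1)},1]$. Round them down to powers $y_\ell$ of $1+c\epsilon$, which gives $O(\epsilon^{-1}\log n)$ levels with probabilities $q_\ell$. Estimate each $q_\ell$ by Theorem 4.2. Each level contributes an error
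$$O(y_\ell\sqrt{q_\ell}/T)=O(\sqrt{\mathbb EY^2}/T),$$
so $T=\widetilde O(1+\sqrt N/m)$ suffices. The total number of queries is
$$\widetilde O\big(\sqrt{nm}+\sqrt{nN}/m\big)=\widetilde O(\sqrt n\,N^{1/6}).$$
In both cases Lemma 2.1 completes the proof. ∎

## 5 Lower Bounds

Both theorems use an absolute constant $\gamma>0$, dimension $O(\log n)$, and points of equal norm whose distances are a constant away from the threshold.

**Theorem 5.1 [Points Only].** For every integer $1\le\eta\le n/\log^2n$, Same Cluster with $k=3$ and degree ratio $O(\eta)$ requires $\Omega(n^{3/4}\eta^{1/4}/\log^{5/4}n)$ quantum queries.

**Theorem 5.2 [Points and Table].** Let $n$ be even and $n^{-1/4}\le\delta\le1$. Same Cluster with $k=2$, degree ratio $O(1)$ and a $\delta$-accurate table requires $\Omega((\delta^2n)^{2/3}/\log n)$ quantum queries and $\Omega(\delta^2n/\log n)$ classical queries. This holds when the graph has two connected components whose sizes differ by at most $2$.

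### 5.1 Data Sets from Multigraphs

Let $H$ be a multigraph with $n$ edges on a fixed set of $O(n)$ vertices. Loops are allowed and count once in $\deg x$.

Give each vertex $x$ two unit vectors $z_x,z'_x\in\mathbb R^{O(\log n)}$, with all pairwise inner products at most $1/100$ in absolute value. Represent an edge $xy$ by $z_x+z_y$ and a loop at $x$ by $z_x+z'_x$. Squared distances are at most $2.02$ for edges sharing a vertex and at least $3.88$ otherwise. Rescaling to norm $\sqrt2$ moves each point by less than $1/100$. With $r=\sqrt3$, the similarity graph is thus the line graph of $H$.

Define $\mathcal E_H(g)=\sum_{xy\in H}\min(\deg x,\deg y)\,(g(x)-g(y))^2$.

**Lemma 5.3.** If $\sum_x(\deg x)^2g(x)^2\le C\,\mathcal E_H(g)$ on a subspace of codimension $k$, then $\lambda_{k+1}\ge1/(2+4C)$.

*Proof.* For a function $f$ on the points, let $g(x)$ be its average over the edges at $x$. Put
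$$\Sigma=\sum_x\deg x\sum_{e\ni x}(f(e)-g(x))^2 .$$
Two edges share at most two vertices, so $\Sigma\le2\sum_{\{e,e'\}}a_{ee'}(f(e)-f(e'))^2$. Also $\mathcal E_H(g)\le2\Sigma$. Since $D_e\le\sum_{x\in e}\deg x$, whenever $g$ lies in the subspace we have
$$\sum_eD_ef(e)^2\le\Sigma+\sum_x(\deg x)^2g(x)^2\le(1+2C)\Sigma .$$
The Courant–Fischer theorem gives the claim. ∎

### 5.2 A Cluster Created by Missing Points

**The instance.** Let $b=\lceil C\log n\rceil$ for a large constant $C$. A *bundle* consists of $b$ parallel edges or loops. Let $R$ be the largest power of two below $c\sqrt{n\eta}/b^{3/2}$, for a small constant $c$. The multigraph has two disjoint halves, each containing:

- a *ground*, which is a 3-regular expander on $n_0=\Theta(n/(\eta b))$ vertices with each edge repeated $\eta b$ times;
- a complete binary tree made of bundles, with $R$ leaves $x_i$, each joined by a bundle to a ground vertex, with at most $\eta$ leaves per ground vertex;
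- for each leaf, a *trap* $q_i$ carrying a bundle $Q_i$ of loops and one single edge $q_ix_i$.

The point $u$ is a loop at the first root. All these points have fixed positions.

The list also contains $n_0\eta\ge4R$ blocks of $b$ positions. For each of the $2R$ leaves, *item* $i$ is a bundle between $q_i$ and $x_i$. Exactly one item is missing, and each of the others occupies one block. An unoccupied block holds loops at a ground vertex assigned to it, with at most $\eta$ blocks per vertex. Further loops, spread evenly over the grounds, bring the number of points to $n$.

Ground vertices have degree $\Theta(\eta b)$ and all others have degree $\Theta(b)$. So the similarity graph has degree ratio $O(\eta)$.

**The gap.** Let $g$ have mean zero on each ground and vanish at the trap of the missing item. These are three linear conditions. Expansion gives $\eta^2b^2\sum_{\rm ground}g^2=O(\mathcal E_H(g))$.

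Apply $g(x)^2\le2g(y)^2+2(g(x)-g(y))^2$ along the bundles from leaves to the ground, and then from traps to leaves. This bounds $b^2\sum g^2$ over leaves and traps by $O(\mathcal E_H(g))$. For an inner tree vertex $x$ with children $y,y'$,
$$g(x)^2\le\tfrac34\big(g(y)^2+g(y')^2\big)+\tfrac32\big((g(x)-g(y))^2+(g(x)-g(y'))^2\big).$$
Summing over $x$ gives the same bound for the inner vertices. By Lemma 5.3, $\lambda_4\ge\gamma$ for a constant $\gamma$ independent of $C$.

Let $Q$ be the loop bundle at the trap of the missing item. In the similarity graph it has volume $b^2$, and $b$ edges leave it. Functions constant on $Q$, on the rest of its half and on the other half show that $\lambda_3\le2/b$. Two of the three small eigenvalues belong to the half containing $Q$. For large $C$, the data are $(3,\gamma,1/10)$-gapped.

**The answer locates the missing item.** Choose $v$ uniformly among the expander edges of the first ground. If $Q$ is in the second half, then $F_u=F_v$ and the cosine is $1$.

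Suppose that $Q$ is in the first half, whose volume is $V=\Theta(n\eta b)$. In a suitable basis, $F_w=(V^{-1/2},f(w),0)$ on this half, where $\sum_wD_wf(w)^2=1$.

The walk from $u$ has a constant downward drift in the tree. By symmetry, it reaches any given bottom bundle within $O(\log n)$ steps with probability $\Omega(1/R)$. From the bottom bundle next to $Q$, it enters $Q$ in two steps with probability $\Omega(1/b)$. It then leaves with probability at most $1/b$ per step.

Choose $t'=O(\log n)$ larger than this arrival time and than $8\ln n/\gamma$, and choose $C$ so that $b\ge2t'$. Then $P^{t'}(u,Q)=\Omega(1/(Rb))$. On the other hand, the spectral expansion and Cauchy–Schwarz give
$$P^{t'}(u,Q)\le b\|F_u\|+bn^{-4}.$$
Hence $\|F_u\|=\Omega(1/(Rb^2))$, which is at least $100V^{-1/2}$ for small $c$.

In the $D$-weighted inner product, $\mathbf 1_Q/b$ is a unit vector with Rayleigh quotient $1/b$. Its squared component outside the lowest three eigenvectors is at most $1/(\gamma b)$. Its squared component along the constant function of its half is $b^2/V$. So its squared overlap with $f$ is $1-o(1)$, and $\sum_{w\notin Q}D_wf(w)^2=o(1)$.

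It follows that $\sqrt V|f(v)|=o(1)$ with probability $1-o(1)$. The cosine between $F_u$ and $F_v$ is then at most $1/100+\sqrt V|f(v)|\le0.1$ in absolute value.

**The adversary.** An algorithm for Same Cluster therefore decides which half misses an item. Let $E=n_0\eta-2R+1=\Theta(n/b)$ be the number of unoccupied blocks.

Relate two lists if one is obtained from the other by inserting the missing item into an unoccupied block and deleting an item of the opposite half. Each list has $RE$ partners. A block where two related lists differ is occupied in one and unoccupied in the other, so the two counts in Theorem 3.3 are $E$ and $R$. The lower bound is
$$\Omega(\sqrt{RE})=\Omega(n^{3/4}\eta^{1/4}b^{-5/4}).$$
This proves Theorem 5.1. ∎

### 5.3 Two Hidden Communities

**The instance.** Let $\nu=\lfloor\delta^2n/(C\log n)\rfloor$. Take $\nu$ left and $\nu$ right vertices, and give each vertex $x$ an independent uniform sign $h(x)$. Draw $n/2-1$ independent *entries* $(x,y,\sigma)$, with $x$ a uniform left vertex, $y$ a uniform right vertex and $\sigma=h(x)h(y)$.

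The vertices of $H$ are the pairs $(x,\pm1)$, for $x$ on either side. Each entry supplies the two edges from $(x,\tau)$ to $(y,\tau\sigma)$, for $\tau=\pm1$. Fix a left vertex $x_*$ and a right vertex $y_*$. The points $u,v$ are loops at $(x_*,1)$ and $(y_*,1)$. A data query needs at most one query to the entries.

The value $\tau h(x)$ splits $H$ into two copies of one random bipartite multigraph, with average degree $\Delta=(n/2-1)/\nu$. For large $C$, the following hold with probability $1-o(1)$.

First, by Chernoff bounds on degrees and edge multiplicities, every point has degree $(1\pm\delta/3)2\Delta$, except that $u,v$ have degree $(1\pm\delta/3)\Delta$. So a fixed table is $\delta$-accurate.

Second, the unnormalized Laplacian of the bipartite multigraph has second eigenvalue at least $\Delta/2$. It is a sum of independent positive semidefinite matrices of norm $2$, and the least nonzero eigenvalue of its mean is $\Delta$, so this follows from the matrix Chernoff bound [24]. Lemma 5.3 gives $\lambda_3=\Omega(1)$, while $\lambda_2=0$.

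The cosine is $1$ if $h(x_*)=h(y_*)$ and $0$ otherwise. A classical algorithm learns nothing about $h(x_*)$ until it reads an entry containing $x_*$, which takes $\Omega(\nu)$ queries. We now show that predicting $h(x_*)h(y_*)$ takes $\Omega(\nu^{2/3}/\log^{1/3}\nu)$ quantum queries. Consider an algorithm with $T\le\nu^{2/3}$ queries.

**Two compressed oracles.** In the *planted* experiment, each entry register holds $(x,y)$, and a further register holds $h$. In the *null* experiment, each entry register holds an unconstrained triple $(x,y,\sigma)$. All these registers start in uniform superposition.

Following [18], add a basis state $|\bot\rangle$ to each entry register, on which queries act trivially. With $|e\rangle$ the uniform state of one entry, let
$$|\zeta\rangle=|e\rangle-|\bot\rangle,\qquad\mathsf S=I-|\zeta\rangle\langle\zeta|.$$
This reflection exchanges $|e\rangle$ and $|\bot\rangle$. After changing basis by $\mathsf S$ on every entry, all entries start at $\bot$. A query consists of $\mathsf S$ on the queried entry, the ordinary query, and $\mathsf S$ again.

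The entries different from $\bot$ form the *database* $\mathcal D$, of size at most $T$. We view it as a signed multigraph. Let $\kappa=\lceil C'\nu^{1/3}\rceil$ for a large constant $C'$. Call $\mathcal D$ *wild* if some $\kappa$ of its edges form a forest with at most $1+\kappa/\log_2\nu$ components, not counting isolated vertices.

**Lemma 5.4.** Throughout the null experiment, the component of the state on wild databases has negligible norm.

*Proof.* Let $p$ be the probability that $\kappa$ random edges form such a forest. Choosing vertices, roots and parents shows that there are at most
$$\binom{2\nu}{\kappa+j}2^{\kappa+j}(\kappa+j)^\kappa\le O(1)^\kappa\nu^{\kappa+j}$$
forests with $\kappa$ edges and $j\le\kappa$ components. Each has probability at most $\kappa!/\nu^{2\kappa}$. Hence $p\le\nu\cdot O(\kappa/\nu)^\kappa$.

Let $\Xi_j(\mathcal D)$ be the sum, over all $j$-subsets of $\mathcal D$, of the probability that the subset and $\kappa-j$ fresh random edges form such a forest. Then $\Xi_0=p$, and $\Xi_\kappa\ge1$ on wild databases. For the current state $\phi$, put $A_j=\|\Xi_j^{1/2}\phi\|$. Only the applications of $\mathsf S$ change these numbers.

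Fix the queried position and the rest $\mathcal D'$ of the database. As a function of the queried entry $z$, we have $\Xi_j=\Xi_j(\mathcal D')+\xi(z)$. Here $\xi\ge0$, $\xi(\bot)=0$, and the uniform average of $\xi$ is $\Xi_{j-1}(\mathcal D')$. On this block,
$$\|\xi^{1/2}\mathsf S\phi\|\le\|\xi^{1/2}\phi\|+\sqrt{2\,\Xi_{j-1}(\mathcal D')}\,\|\phi\|.$$
The constant part $\Xi_j(\mathcal D')$ is unaffected, and $\Xi_{j-1}$ is monotone in the database. Minkowski's inequality over the blocks shows that each $\mathsf S$ increases $A_j$ by at most $\sqrt2A_{j-1}$.

Initially $A_j=0$ for $j\ge1$. Thus
$$A_\kappa^2\le\binom{2T}{\kappa}^22^\kappa p\le\nu\cdot O\big(T^2/(\kappa\nu)\big)^\kappa\le\nu2^{-\kappa}.\qquad∎$$

Suppose that a database is a forest and is not wild. Its components with at least $\log_2\nu$ edges have fewer than $\kappa$ edges in total. Otherwise we could take whole components and trim the last one to obtain exactly $\kappa$ edges. So the squared vertex counts of its nontrivial components sum to at most
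$$\Phi=4(T\log_2\nu+\kappa^2).\tag{5}$$

**Comparing the experiments.** Call $\mathcal D$ *admissible* if it forms a forest together with an extra edge $x_*y_*$. Parallel edges count as a cycle. Let $|h_{\mathcal D}\rangle$ be the uniform superposition of the sign assignments consistent with $\mathcal D$, and let $\bar{\mathcal D}$ be $\mathcal D$ without its signs. Define
$$J|\mathcal D\rangle=|\bar{\mathcal D}\rangle|h_{\mathcal D}\rangle$$
for admissible $\mathcal D$, and $J|\mathcal D\rangle=0$ otherwise.

Different signs on the same forest give disjoint supports, so $J$ is a partial isometry. It maps the null initial state to the planted one. It also commutes with the algorithm's gates and intertwines the ordinary queries.

**Lemma 5.5.** Fix the queried position and the rest $\mathcal D'$ of the database. If $\mathcal D'$ is not wild, then $\|\mathsf SJ-J\mathsf S\|=O(\sqrt\Phi/\nu)$ on this block.

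*Proof.* Both terms vanish unless $\mathcal D'$ is admissible. In that case, write $|h'\rangle=|h_{\mathcal D'}\rangle$ and define
$$J'|\bot\rangle=|\bot\rangle|h'\rangle,\qquad J'|x,y,\sigma\rangle=|x,y\rangle\,\frac{1+\sigma h(x)h(y)}{\sqrt2}\,|h'\rangle .$$
Then $\|J'\|\le\sqrt2$. Moreover $J=J'(I-\Pi)=(I-\Pi)J'$, where $\Pi$ projects on the pairs $(x,y)$ that destroy admissibility. By (5) there are $O(\Phi)$ such pairs, so $\|\Pi\zeta\|=O(\sqrt\Phi/\nu)$ in both experiments.

Direct calculation gives $J'|\zeta\rangle=|\zeta\rangle|h'\rangle$ and $\langle\zeta|J'=|h'\rangle\langle\zeta|+\Theta$, where $\Theta|\bot\rangle=0$ and
$$\Theta|x,y,\sigma\rangle=\frac{\sigma}{\sqrt2\,\nu}\,h(x)h(y)|h'\rangle .$$

Any two of the unit vectors $h(x)h(y)|h'\rangle$ are orthogonal or equal up to sign. One class of equal vectors consists of all pairs lying inside a component of $\mathcal D'$. Each other class consists of the pairs joining two given components. By (5), every class has at most $\Phi$ pairs, so $\|\Theta\|\le\sqrt\Phi/\nu$.

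Consequently, both $J|\zeta\rangle\langle\zeta|$ and $|\zeta\rangle\langle\zeta|J$ are within $O(\sqrt\Phi/\nu)$ of $|\zeta\rangle|h'\rangle\langle\zeta|$. ∎

Different blocks have orthogonal images under $\mathsf SJ-J\mathsf S$. Blocks with wild $\mathcal D'$ contain only wild databases, so they contribute negligibly by Lemma 5.4. Summing over the $2T$ applications of $\mathsf S$, the final states satisfy
$$\|\phi_{\rm planted}-J\phi_{\rm null}\|=O(T\sqrt\Phi/\nu)+o(1).\tag{6}$$

In $J\phi_{\rm null}$, the product of the algorithm's $\pm1$ output with $h(x_*)h(y_*)$ has expectation zero. Cross terms between different databases vanish. Each diagonal term vanishes because an admissible database does not connect $x_*$ to $y_*$.

In the planted experiment, a successful algorithm makes this expectation at least $1/3-o(1)$. So (5) and (6) force
$$\frac{T^{3/2}\sqrt{\log\nu}}{\nu}+\frac T{\nu^{2/3}}=\Omega(1),$$
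which gives $T=\Omega(\nu^{2/3}/\log^{1/3}\nu)$. Substituting the value of $\nu$ proves Theorem 5.2. ∎

## 6 Conclusions

For gapped data with a bounded degree ratio, an approximate degree table lowers the worst-case quantum query exponent of comparing two spectral embeddings from $3/4$ to $2/3$. Both exponents are optimal. With unrestricted degrees and no table, there is no polynomial quantum query speedup at all.

Several questions remain. For balanced clusters, a bounded degree ratio and no table, our bounds leave the complexity between $n^{2/3}$ and $n^{3/4}$. We do not know whether the factor $\eta^{1/6}$ is necessary, or whether exact degrees help further. Finally, our reflection compares each queried point with many stored points, so a gate count close to the query count would need a suitable near-neighbor data structure.
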